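# How far the resummed mean-field expansion can be pushed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resummed mean-field inference is the first order of a loop expansion of the Ising entropy, obtained by Legendre transforming a loop expansion of the Gibbs free energy order by order. We determine the worst-case accuracy of both series on a class of models with a small parameter $\lambda$. The class contains every coupling matrix with zero diagonal and largest eigenvalue at most $\lambda$, however large its norm. For noiseless zero-field data from this class, the worst-case error per spin of the entropy series is of order $\lambda^2$ at first order, still of order $\lambda^2$ at second order, and infinite at every higher order. In contrast, the Gibbs series truncated at order $k$ has error per spin at most $(Ck\lambda)^{k+1}$, uniformly in the size and the magnetizations, and the power of $\lambda$ is optimal. Truncating first and then minimizing over the class therefore gives inference with an error exponentially small in $1/\lambda$. We also construct two families with the same limiting Gibbs series whose free energies per spin differ on that exponential scale.

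## I. Introduction

The inverse Ising problem asks for fields $h$ and couplings $J$ that reproduce given frequencies $f_i=\langle\sigma_i\rangle$ and correlations $p_{ij}=\langle\sigma_i\sigma_j\rangle$ of $N$ spins $\sigma_i=\pm1$. The matrix $J$ is symmetric with zero diagonal, and $Z[h,J]=\sum_\sigma e^{h\cdot\sigma+\sigma\cdot J\sigma/2}$. The problem is solved by two Legendre transforms, which define the Gibbs free energy and the entropy:
$$
\mathcal G[f,J]=\inf_h\big(\ln Z[h,J]-h\cdot f\big),\qquad
\mathcal S[f,p]=\inf_J\Big(\mathcal G[f,J]-\sum_{i<j}J_{ij}p_{ij}\Big).
$$
We take $f\in(-1,1)^N$ and write $c=p-ff^T$ and $L=\mathrm{diag}(1-f_i^2)$. The entropy of independent spins is denoted $\mathcal S_{\rm IM}[f]$.

Jacquin and Rançon [1] proposed an alternative to the small-coupling and small-correlation expansions [2,3]. They define a formal series $\mathcal G_\varepsilon=\sum_k\varepsilon^k\mathcal G^{(k)}$, for $J\prec L^{-1}$, by
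$$
\mathcal G_\varepsilon[f,J]=\mathcal S_{\rm IM}+\tfrac12 f\cdot Jf+\frac\varepsilon2\int_0^1 \mathrm{Tr}\Big[J\big(-\nabla_f^2\mathcal G_\varepsilon[f,\beta J]\big)^{-1}\Big]d\beta .\tag{1}
$$
The corresponding entropy series is
$$
\mathcal S_\varepsilon=\sum_k\varepsilon^k\mathcal S^{(k)}=\mathcal S_{\rm IM}+\varepsilon\,\operatorname*{stat}_J\Big(\sum_{k\ge1}\varepsilon^{k-1}\mathcal G^{(k)}[f,J]-\sum_{i<j}J_{ij}c_{ij}\Big).\tag{2}
$$
The stationary value is computed order by order around the minimizer $J^*$ of the bracket at $\varepsilon=0$. This minimizer satisfies $(L^{-1}-J^*)^{-1}=c+D$ with $D$ diagonal.

Let $\mathcal G^{\le k}$ and $\mathcal S^{\le k}$ be the sums through order $k$ at $\varepsilon=1$. The resummed mean-field (RMF) approximation is $\mathcal S^{\le1}$. Ref. [1] also works out the second order. It expects higher orders to approximate the entropy better, with sampling noise and computational cost as the obstacles.

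Since $\varepsilon$ is set to one, testing this expectation requires an actual small parameter. Fix $\kappa\in(0,1)$, and let $\mathcal K_\lambda$ be the compact convex set of coupling matrices such that
$$
J\preceq P\quad\text{for some }P\text{ with}\quad 0\preceq P\preceq(1-\kappa)I,\qquad \max_iP_{ii}\le\lambda .\tag{3}
$$
The attractive part of the interaction is thus locally weak and stays away from the mean-field instability. No separate restriction is placed on the repulsive part. The class contains all $J\preceq\lambda I$, whose norm can be as large as $\lambda(N-1)$. It also contains ferromagnets of sufficiently long range above their mean-field critical temperature, with margin $\kappa$.

Throughout, $0<\lambda\le\lambda_0$. The constants $\lambda_0\le1-\kappa$ and $C$ depend only on $\kappa$, and $C$ may change from line to line.

Our first result shows that the entropy series reaches its limit without any noise. Let $E_k(\lambda)$ be the supremum of $|\mathcal S^{\le k}-\mathcal S|/N$, over all $N$ and over the exact moments of all models with $h=0$ and $J\in\mathcal K_\lambda$.

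**Theorem 1.** *For $k=1,2$ we have $\lambda^2/C\le E_k(\lambda)\le C\lambda^2$. For every $k\ge3$ we have $E_k(\lambda)=\infty$. More precisely, there is a sequence of zero-field models with $J\preceq\lambda I$ along which $|\mathcal S^{\le k}-\mathcal S|$ is of order $N^{k-1}$ for each $k\geq 3$.*

The series (1), from which (2) is built, behaves quite differently on the same models.

**Theorem 2.** *For all $N$, $f\in(-1,1)^N$, $J\in\mathcal K_\lambda$ and $k\ge1$,*
$$
\big|\mathcal G[f,J]-\mathcal G^{\le k}[f,J]\big|\le N\delta_k,\qquad \delta_k=(Ck\lambda)^{k+1}.\tag{4}
$$
*For each $k$ the power $\lambda^{k+1}$ is optimal. For $k\le1/(C\lambda)$, the function $\mathcal G^{\le k}$ is concave in $f$.*

One can therefore do better by truncating before the second transform and keeping the couplings in the class.

**Corollary 3.** *Let $1\le k\le1/(C\lambda)$. Given any data $f\in(-1,1)^N$ and $p$, let $\hat J$ minimize $\mathcal G^{\le k}[f,J]-\sum_{i<j}J_{ij}p_{ij}$ over $\mathcal K_\lambda$. Let $\hat{\mathcal S}$ be the minimum, and put $\hat h=-\nabla_f\mathcal G^{\le k}[f,\hat J]$. Then the log-likelihood per sample of $(\hat h,\hat J)$ is within $2N\delta_k$ of the best achievable with couplings in $\mathcal K_\lambda$.*

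*If the data are the exact moments of a model with couplings in $\mathcal K_\lambda$, then $|\hat{\mathcal S}-\mathcal S|\le N\delta_k$ and $D_{\rm KL}(\text{true}\,\|\,\text{inferred})\le2N\delta_k$.*

The choice $k=\lfloor 1/(eC\lambda)\rfloor$ gives $\delta_k\le e^{-1/(eC\lambda)}$. No resummation of the thermodynamic-limit series can remove an error of this form.

**Proposition 4.** *There are two sequences of coupling matrices $J,J'\preceq\lambda I$, with $N\to\infty$, such that $\mathcal G^{(k)}[0,J]/N$ and $\mathcal G^{(k)}[0,J']/N$ have the same limit for every $k$, while*
$$
\liminf\frac{\mathcal G[0,J]-\mathcal G[0,J']}N\ge\tfrac12\lambda^2e^{-\pi^2/\lambda}.
$$

Section II proves the bound (4) and Corollary 3, and Section III compares them with earlier work. Section IV treats the first two orders of the entropy and the optimality of (4). Section V treats the higher orders and Proposition 4. Three technical steps are in the appendices.

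## II. Remainder of the loop expansion

The class $\mathcal K_\lambda$ contains models with long-range order (Section V), so we cannot rely on decay of correlations. We show instead that the truncated series almost satisfies the exact recursion for removing one spin, uniformly in the fields.

### A. Diagrams

Let $\psi=\ln2\cosh$. To remove the last spin continuously, give it a weight $w_N=w$, and set $w_i=1$ for $i<N$. For a vector $\phi$, put
$$
\Lambda=\mathrm{diag}\big(w_i\psi''(\phi_i)\big),\qquad \Delta=(I-J\Lambda)^{-1}J,\qquad \Gamma_1=-\tfrac12\ln\det(I-J\Lambda).
$$
For $k\ge2$, put
$$
\Gamma_k(\phi;w)=\sum_H\frac1{|\mathrm{Aut}\,H|}\sum_{(i_v)}\ \prod_{v}w_{i_v}\psi^{(d_v)}(\phi_{i_v})\prod_{\text{edges }uv}\Delta_{i_ui_v}.\tag{5}
$$
Here $H$ runs over connected bridgeless multigraphs with all degrees $d_v\ge3$ and with $k$ loops. This means $k=E-V+1$, where $E$ and $V$ count edges and vertices. Self-loops are allowed, and each label $i_v$ runs over all sites.

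For a truncation order $K$, define
$$
\Theta_\varepsilon=\sum_{k=1}^K\varepsilon^k\Gamma_k,\qquad \Psi_\varepsilon(\phi;w)=\sum_iw_i\psi(\phi_i)+\Theta_\varepsilon(\phi;w).
$$
We omit $w$ when it equals one. Appendix A shows that, as formal series,
$$
\mathcal G_\varepsilon[f,J]=\tfrac12f\cdot Jf+\operatorname*{stat}_\phi\big(\Psi_\varepsilon(\phi)-\phi\cdot f\big)+O(\varepsilon^{K+1}).\tag{6}
$$
At $f=0$ the stationary point is $\phi=0$, and only even degrees contribute. Since $\psi^{(4)}(0)=-2$, we have in that case
$$
\mathcal G^{(k)}[0,J]=\Gamma_k(0),\qquad\Delta=(I-J)^{-1}-I,\qquad\Gamma_2(0)=-\tfrac14\sum_i\Delta_{ii}^2 .\tag{7}
$$

For real $\phi$, write $L_i=\psi''(\phi_i)$ and $\|a\|_L^2=\sum_iL_i|a_i|^2$. This agrees with the earlier $L$ when $f=\tanh\phi$. The following bounds are proved in Appendix B.

**Lemma 5.** *There are $\rho,C_0>0$, depending only on $\kappa$, with the following property. For $J\in\mathcal K_\lambda$ and real $\phi$, the function $\Gamma_k(\phi+z;w)$ is holomorphic for $\|z\|_\infty\le\rho$ and $|w|\le2$. On this domain, with $\gamma_k=(C_0k\lambda)^k$,*
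$$
|\Gamma_k|\le N\gamma_k,\qquad|\partial_i\Gamma_k|\le\gamma_kL_i,\qquad|\partial_w\Gamma_k|\le\gamma_k,
$$
$$
|a\cdot\nabla^2\Gamma_k\,b|\le\gamma_k\|a\|_L\|b\|_L,\qquad|a\cdot\nabla\partial_w\Gamma_k|\le\gamma_k\|a\|_L .
$$

Let $\theta>0$ be a sufficiently small constant depending only on $\kappa$, and set $C_1=C_0/\theta$. We choose $\lambda_0$ after $\theta$. Summing a geometric series shows that $\Theta_\varepsilon$ satisfies all five bounds with $2\theta$ in place of $\gamma_k$, provided that
$$
|\varepsilon|\le R:=1/(C_1K\lambda).\tag{8}
$$

### B. Size of the coefficients

Fix $f$ and put $\phi=\tanh^{-1}f$. The stationarity condition in (6) at the point $\phi+z$ reads
$$
z_i=-L_i^{-1}\big[\tanh(\phi_i+z_i)-f_i-L_iz_i+\partial_i\Theta_\varepsilon(\phi+z)\big].
$$
For $\|z\|_\infty\le2\sqrt\theta$, the right side is holomorphic and bounded by $C\theta$. By Cauchy's estimate, it is a contraction of the ball $\|z\|_\infty\le\sqrt\theta$. The fixed point is holomorphic on the disc (8) and real for real $\varepsilon$.

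The stationary value $G(\varepsilon)=\Psi_\varepsilon(\phi+z)-(\phi+z)\cdot f$ satisfies $|G(\varepsilon)-G(0)|\le C\theta N\le N$. Its Taylor coefficient of order $j\ge1$ is therefore at most $NR^{-j}$ in absolute value. Taking $K=j$ in (6) gives
$$
|\mathcal G^{(j)}|\le N(C_1j\lambda)^j\qquad(j\ge1).\tag{9}
$$

From now on $K=\lfloor1/(2C_1\lambda)\rfloor$, so that $R\ge2$. The same estimate gives
$$
\big|\tfrac12f\cdot Jf+G(1)-\mathcal G^{\le K}\big|\le N2^{-K}.\tag{10}
$$
We also have $\nabla_f^2G=-(\nabla^2\Psi_\varepsilon)^{-1}=-L^{-1/2}(I+O(\sqrt\theta))L^{-1/2}$, with the error measured in operator norm. Cauchy's estimate then yields, for $k\le K$,
$$
\nabla_f^2\mathcal G^{\le k}\preceq J-(1-C\sqrt\theta)L^{-1}\prec0 .
$$
This is the concavity asserted in Theorem 2.

### C. Comparison with the exact free energy

Set $\Psi=\Psi_{\varepsilon=1}$. On $\mathbb R^N$ its gradient is bounded, and $0\prec\nabla^2\Psi\preceq(1+2\theta)I$. For each $h$, the equation
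$$
\phi=h+J\nabla\Psi(\phi)
$$
has a solution by Brouwer's theorem. The solution is unique and smooth in $h$, because $I-JB$ is invertible whenever $0\prec B\preceq(1+2\theta)I$. Define
$$
\widetilde W_N(h)=\Psi(\phi)-\tfrac12\nabla\Psi(\phi)\cdot J\nabla\Psi(\phi).
$$
Its gradient is $\nabla\Psi(\phi)$, and its Hessian is $((\nabla^2\Psi)^{-1}-J)^{-1}\succ0$. Hence
$$
\inf_h\big(\widetilde W_N(h)-h\cdot f\big)=\tfrac12f\cdot Jf+G(1).\tag{11}
$$

Principal submatrices of $J$ also satisfy (3), so $\widetilde W_{N-1}$ is defined for the first $N-1$ spins. Appendix C proves the following approximate recursion.

**Lemma 6.** *For every $h\in\mathbb R^N$,*
$$
\Big|\widetilde W_N(h)-\ln\sum_{s=\pm1}\exp\Big[sh_N+\widetilde W_{N-1}\big((h_i+sJ_{iN})_{i<N}\big)\Big]\Big|\le C2^{-K}.
$$

The function $\ln Z$ satisfies this recursion exactly, and $\widetilde W_1=\psi$. Induction gives $\sup_h|\ln Z-\widetilde W_N|\le CN2^{-K}$. By (10) and (11),
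$$
|\mathcal G-\mathcal G^{\le K}|\le CN2^{-K}.
$$

To pass to an arbitrary order $k$, we use $x^{k+1}\le(Ck)^{k+1}2^{x/2}$ for $x\geq0$. With $x=K$, it gives $2^{-K}\le(Ck\lambda)^{k+1}$. If $k<K$, the omitted terms contribute, per spin, at most
$$
\sum_{j=k+1}^K(C_1j\lambda)^j\le\sum_{j>k}(C_1j\lambda)^{k+1}2^{k+1-j}\le(Ck\lambda)^{k+1}.
$$
If $k>K$, then $4C_1k\lambda\ge1$, and by (9) the additional terms contribute at most $k(4C_1k\lambda)^{k+1}$. This proves (4).

For Corollary 3, let $\mathcal S_\lambda=\min_{J\in\mathcal K_\lambda}(\mathcal G[f,J]-\sum_{i<j}J_{ij}p_{ij})$, the smallest negative log-likelihood in the class. By (4), $|\hat{\mathcal S}-\mathcal S_\lambda|\le N\delta_k$. By (4) and concavity,
$$
\ln Z[\hat h,\hat J]=\sup_{f'}\big(\mathcal G[f',\hat J]+\hat h\cdot f'\big)\le\mathcal G^{\le k}[f,\hat J]+\hat h\cdot f+N\delta_k .
$$
The negative log-likelihood of $(\hat h,\hat J)$ is therefore at most $\mathcal S_\lambda+2N\delta_k$. For exact moments from the class, $\mathcal S_\lambda=\mathcal S$, and the excess over $\mathcal S$ is the Kullback–Leibler divergence. ∎

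## III. Relation to earlier analytical results

Ref. [1] shows that order $\varepsilon^k$ reproduces the small-coupling expansion through order $J^{k+1}$. That statement concerns $J\to0$ at fixed $N$. It does not imply (4), because the small-coupling expansion is not uniform on $\mathcal K_\lambda$. For $J_{ij}=-\lambda$ and $f=0$, its second-order term is already $\lambda^2N(N-1)/4$.

Ordering diagrams by the inverse range of the interaction is classical [4], and rigorous results of Debye–Hückel type exist for Coulomb systems [5]. For general matrices, the bounds of [6] concern naive mean field, which is order zero here. Functional inequalities hold when the whole spectrum lies in an interval of length less than one [7]; see also [8] for recent work on the free energy under a spectral condition. Mikulincer and Sohn [9] allow one large negative eigenvalue and obtain Gaussian approximations uniformly in the fields. Theorem 2 allows any number of large negative eigenvalues, assumes no geometry, and holds at every order. We know of no earlier remainder bound of this generality, nor of a lower bound for the series (2).

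Several ingredients have known sources. The graph estimate in Appendix B adapts the operator method of Mingo and Speicher [10] so as to gain a factor $\lambda$ per loop. The ordering mechanism in Section V is a mean-field version of the localization of integer-valued height models [11]. The one-dimensional integral that appears there is a two-particle-irreducible functional, and counting its diagrams by a differential equation is a standard device [12].

## IV. The entropy at first and second order

In this section and the next, $f=0$. Put
$$
\Phi(J)=N\ln2-\tfrac12\ln\det(I-J)-\tfrac12\mathrm{Tr}\,Jc .
$$
This function is strictly convex on the bounded set of zero-diagonal matrices $J\prec I$, and it diverges at the boundary. Its minimizer is $J^*$. By (2) and (7),
$$
\mathcal S^{\le1}=\Phi(J^*),\qquad\mathcal S^{(2)}=-\tfrac14\sum_iD_i^2 .
$$
The matrix $X_*=I-J^*$ has unit diagonal and inverse $c+D$. Hence $D_i=(X_*^{-1})_{ii}-1\ge0$. Also $1=(X_*(c+D)X_*)_{ii}\ge D_i$.

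The formal stationary point in (2) is unique, so it inherits every permutation symmetry of the data. In the examples we may therefore restrict to couplings with those symmetries.

### A. Upper bound

Suppose that $J'\prec I$ has zero diagonal. Then $\sigma\cdot J'\sigma$ is affine in each spin. Since $\cosh a\le e^{a^2/2}$, replacing the spins one at a time by standard Gaussians gives
$$
Z[0,J']\le2^N\det(I-J')^{-1/2}.
$$
Let $J\in\mathcal K_\lambda$ generate the data. This inequality and (4) imply
$$
\mathcal S\le\Phi(J^*)\le\Phi(J)\le\mathcal S+CN\lambda^2,\tag{12}
$$
so $E_1\le C\lambda^2$.

For the second order, set $X=I-J$ and $M=X^{1/2}X_*^{-1}X^{1/2}$. Because $\mathrm{Tr}(X-X_*)D=0$,
$$
\tfrac12\mathrm{Tr}(M-I-\ln M)=\Phi(J)-\Phi(J^*)\le CN\lambda^2 .
$$
Split $M-I=M_1+M_2$ spectrally, with $M_2\succeq0$ coming from the eigenvalues of $M$ above 2. Then $\|M_1\|_F^2+\mathrm{Tr}M_2\le CN\lambda^2$.

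Conjugate by $X^{-1/2}$ and use $\|X^{-1}\|\le1/\kappa$. This gives $D_i=\Delta_{ii}+\alpha_i+\alpha_i'$, where $\Delta=X^{-1}-I$, $\alpha_i'\ge0$ and $\sum_i(\alpha_i^2+\alpha_i')\le CN\lambda^2$. Eq. (B1) below gives $|\Delta_{ii}|\le C\lambda$. As $0\le D_i\le1$,
$$
\sum_iD_i^2\le3\sum_i(\Delta_{ii}^2+\alpha_i^2+\alpha_i')\le CN\lambda^2 .
$$
Thus $E_2\le C\lambda^2$.

### B. Test on the Curie–Weiss antiferromagnet

Consider $J_{ij}=-b$ for $i\ne j$, so that $J\preceq bI$. The propagator is
$$
\Delta_{ij}=\frac{b}{1-b}\Big(\delta_{ij}-\frac1{1-b+bN}\Big).\tag{13}
$$
Generate the data with $b=N^{-1/2}$, and let $S=\sum_i\sigma_i$. Under the uniform measure, an admissible value of $S$ has probability at most $(1+o(1))\sqrt{2/(\pi N)}$, with asymptotic equality for $S=O(N^{1/4})$. Riemann sums then give $\mathbb E e^{-bS^2/2}\sim N^{-1/4}$ and $b\langle S^2\rangle\to1$. Therefore
$$
\mathcal S=N\ln2-\tfrac14\ln N+\tfrac12+o(1).
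$$

Now take trial couplings $b=x/\sqrt N$. Locally uniformly for complex $x$ near the positive axis,
$$
\Phi=N\ln2-\tfrac14\ln N+\frac x2-\frac{\ln x}2+\frac{x^2}4+o(1),\qquad\Gamma_2=-\frac{x^2}4+o(1).
$$
For $k\geq3$ we have $\Gamma_k=O(N^{1-k/2})\to0$. Indeed, $\Delta$ has bounded absolute row sums, so a spanning tree contributes $O(N)$, and each of the other $k$ edges contributes $O(N^{-1/2})$. Hence, coefficient by coefficient,
$$
\mathcal S_\varepsilon=N\ln2-\frac\varepsilon4\ln N+\varepsilon\,\omega(\varepsilon)+o(1),\qquad
\omega(\varepsilon)=\operatorname*{stat}_x\Big(\frac x2-\frac{\ln x}2+\frac{1-\varepsilon}4x^2\Big).
$$

The stationary point is $x(\varepsilon)=2/(1+\sqrt{5-4\varepsilon})$, and $\omega'=-x^2/4$. All Taylor coefficients of $x$ are positive, so $\omega=\sum_j\omega_j\varepsilon^j$ has $\omega_j<0$ for $j\ge1$. The series converges at $\varepsilon=1$ to $1/2$. Consequently, for every fixed $k\geq1$,
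$$
\mathcal S^{\le k}-\mathcal S\longrightarrow e_k=\sum_{j\ge k}|\omega_j|>0,\tag{14}
$$
with $e_1\approx0.145$ and $e_2\approx0.050$.

Taking $N=\lceil\lambda^{-2}\rceil$ proves the lower bounds on $E_1$ and $E_2$. It also shows that no fixed order beats $\lambda^2$, even at this moderate size. The two-loop term is small per spin, but it moves the stationary point by a relative amount of order one.

The same family shows that (4) is optimal. Take $b=a/N$ with $a$ fixed. By (13), $N\Delta_{ii}\to a^2/(1+a)$, and $N\Delta_{ij}\to-a/(1+a)$ for $i\neq j$. Thus $N^k\Gamma_{k+1}(0)$ converges. For large $a$, its limit is dominated by the only bridgeless graph with $k+1$ self-loops, which has one vertex. The vertex factor $\psi^{(2k+2)}(0)$ is, up to sign, a tangent number, and so is nonzero.

Fix $a$ for which the limit is nonzero, and take $N=\lceil a/\lambda\rceil$. Then $|\mathcal G^{(k+1)}|$ is of order $N\lambda^{k+1}$, while (4) at order $k+1$ bounds the remainder by $O(N\lambda^{k+2})$. This completes the proof of Theorem 2. ∎

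## V. The entropy beyond second order

### A. An ordered model in the class

Let $A=e^{-\pi^2/(2\lambda)}$, and let $n$ be the least odd integer above $1/(\lambda^2A)$. Take $m$ blocks of $n$ spins, with block sums $S_1,\dots,S_m$ and mean $\bar S$. Give each configuration the weight
$$
\exp\Big(-\frac\lambda2\sum_{a=1}^m(S_a-\bar S)^2\Big)=e^{-\sigma\cdot Q\sigma/2}.\tag{15}
$$
Here $Q\succeq0$ and $Q_{ii}=\lambda':=\lambda(1-1/m)$. The couplings are therefore $J=\lambda'I-Q\preceq\lambda I$. We let $m\to\infty$ at fixed $\lambda$ and $n$, with $N=mn$.

Let $\pi_n$ be the law of a sum of $n$ fair signs, and put
$$
Y(x)=\sum_{S\text{ odd}}\pi_n(S)e^{-\lambda(S-x)^2/2}.
$$
The ratio $\pi_n(S+2)/\pi_n(S)=(n-S)/(n+S+2)$ implies $1-S^2/(2n)\le\pi_n(S)/\pi_n(1)\le1$ for all odd $S$. Poisson summation gives
$$
\sum_{S\text{ odd}}e^{-\lambda(S-x)^2/2}=\sqrt{\frac\pi{2\lambda}}\,\big(1-2A\cos\pi x+O(A^4)\big).
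$$
In units of $\pi_n(1)\sqrt{\pi/(2\lambda)}$, we thus have $Y(1)\ge1+2A-O(\lambda A)$, while $Y(x)\le1+O(A^4)$ for $|x|\le1/2$. For small $\lambda$,
$$
Y(x)\le e^{-A}Y(1)\qquad(|x|\le1/2).\tag{16}
$$

Since $\sum_a(S_a-\bar S)^2\le\sum_a(S_a-1)^2$, the uniform average of (15) is at least $Y(1)^m$. Configurations with $\bar S=x$ contribute at most $Y(x)^m$, and $\bar S$ takes $N+1$ values. Hence
$$
\Pr(|\bar S|\le1/2)\le(N+1)e^{-mA}\to0 .
$$
Let $\mu$ be the correlation between two spins in different blocks. We have $\langle\bar S^2\rangle=n^2\mu+O(1/m)$, so $\liminf\mu\ge1/(4n^2)$.

### B. Growth of the coefficients

We evaluate (2) on the exact moments of (15). A trial matrix $X=I-J$ with the symmetries of the data has three eigenvalues:

- $x_0$ on the constant vector;
- $x_1$ on the block-constant vectors orthogonal to it, with multiplicity $m-1$;
- $x_2$ on the remaining space, with multiplicity $m(n-1)$.

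They are constrained by $\mathrm{Tr}X=N$. As coordinates we use $x=x_1$ and the entry $y=(x_0^{-1}-x_1^{-1})/N$ of $\Delta$ between different blocks. Let $c_0,c_1,c_2$ be the corresponding eigenvalues of $c$, so that $c_0=c_1+N\mu$.

At the RMF point, $x_j^{-1}=c_j+D$ with a scalar $D\in[0,1]$, and hence $y=\mu$. The traces of $c$ and $X$ bound $c_1,c_2,x_1,x_2$ from above, so $x_1$ and $x_2$ are also bounded away from zero. Pass to a subsequence along which these four numbers and $\mu$ converge, and keep the notation $\mu>0$ for the limit. The estimates below are uniform on a fixed complex neighbourhood of the limiting RMF point.

We have
$$
x_0=\frac1{Ny}+O(m^{-2}),\qquad x_2=\frac{n-x}{n-1}+\frac{x-x_0}{m(n-1)}.
$$
Substituting into $\Phi=N\ln2+\frac12\mathrm{Tr}(Xc-I-\ln X)$ gives
$$
\Phi=\text{const}+m\,a_m(x)+\tfrac12\big(\mu/y+\ln y\big)+o(1).
$$
Here $a_m$ converges to a function $a$ with $a''=\frac12[x^{-2}+(n-1)(n-x)^{-2}]$, which is positive at the limiting point. All entries of $\Delta$ are bounded, and $\Delta_{ii}\to y+d$, where $d=d(x)$ does not depend on $y$.

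A graph contributing to $\Gamma_k(0)$ has even degrees at least 4. It therefore has at most $k-1$ vertices, with equality exactly when all degrees are 4. Its amplitude is $O(N^V)$, and the vertices lie in distinct blocks for all but a fraction $O(1/m)$ of the labellings. Every connected graph with even degrees is bridgeless. With $t=N\varepsilon$, Wick's theorem thus gives, coefficient by coefficient in $t$,
$$
\sum_{k\ge2}\varepsilon^{k-1}\Gamma_k(0)\longrightarrow\ln\mathbb E\exp\Big[-\frac t{12}\big(\xi^4+6d\xi^2+3d^2\big)\Big],\qquad\xi\sim\mathcal N(0,y).\tag{17}
$$

Divide the stationarity equation for $x$ by $m$. The two stationarity equations then converge, and their limiting Jacobian at $t=0$ is invertible. The formal solution therefore converges coefficient by coefficient, and in the limit $x$ is independent of $t$. The $t$-derivative of the stationary value equals the explicit $t$-derivative of the left side of (17), evaluated at the solution, so it converges too.

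It remains to take the stationary value over $y$. Substitute $\alpha=\mu(1/y+td)$ and $\xi=\sqrt\mu\,\zeta$. Up to a function affine in $t$, the result is $\Omega(t\mu^2/12)$, where
$$
\Omega(u)=\sum_j\Omega_ju^j=\operatorname*{stat}_\alpha\Big(\frac\alpha2+\ln\int e^{-\alpha\zeta^2/2-u\zeta^4}d\zeta\Big).
$$
We conclude that
$$
N^{1-k}\mathcal S^{(k)}\longrightarrow\Omega_{k-1}\,(\mu^2/12)^{k-1}\qquad(k\ge3).\tag{18}
$$

None of these limits vanishes. Let $m_j(u)$ be the moments of $\zeta$ at the stationary point, so that $m_2=1$ and $\Omega'=-m_4$. Integration by parts gives
$$
1=\alpha+4um_4,\qquad 3=\alpha m_4+4um_6 .
$$
Differentiating $m_2=1$ gives $m_6=m_4-\frac12\alpha'(m_4-1)$. Eliminating $\alpha$ and $m_6$, and setting $v=-u$, we find
$$
m_4=3+4v\,m_4(m_4-1)+8v^2(m_4-1)\frac{dm_4}{dv}.
$$
By induction, every coefficient of $m_4$ as a series in $v$ is positive. Thus $(-1)^j\Omega_j>0$ for all $j\ge1$. For example, $\Omega_2=12$, so $\mathcal S^{(3)}\sim N^2\mu^4/12$.

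By Section IV A, $\mathcal S^{\le2}-\mathcal S=O(N)$. Eq. (18) shows that, for each $k\ge3$, the last term dominates the error of $\mathcal S^{\le k}$ and is of order $N^{k-1}$. This completes the proof of Theorem 1. ∎

### C. What no resummation can see

Compare the couplings $J$ of (15) with the couplings $J'$ of the independent blocks with weight $\exp(-\frac\lambda2\sum_aS_a^2)$. By (16),
$$
\ln Z[0,J]-\ln Z[0,J']\ge m\ln\frac{Y(1)}{Y(0)}-\frac{\lambda n}2\ge mA-\frac{\lambda n}2 .
$$
At zero frequencies $\mathcal G=\ln Z[0,\cdot\,]$, and $A/n\ge\frac12\lambda^2A^2$. This gives the gap in Proposition 4.

The eigenvalues $(x_0,x_1,x_2)$ of $I-J$ and $I-J'$ are respectively
$$
(1-\lambda',\ 1-\lambda'+\lambda n,\ 1-\lambda'),\qquad(1-\lambda+\lambda n,\ 1-\lambda+\lambda n,\ 1-\lambda).
$$
The one-loop terms therefore differ by $O(1)$ as $m\to\infty$. The two propagators have bounded absolute row sums and differ entrywise by $O(1/m)$.

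In a graph of (5), replace one propagator by the other, edge by edge. The replaced edge costs $O(1/m)$. The remaining graph is connected and contributes $O(N)$. Each coefficient $\mathcal G^{(k)}$ thus changes by $O(1)$. Since $\mathcal G^{(k)}[0,J']/N$ is independent of $m$, Proposition 4 follows. ∎

## VI. Conclusion

On zero-field data from $\mathcal K_\lambda$, the RMF approximation already has the best worst-case order of accuracy among the truncations of the entropy series. The diagrams of the Gibbs series contain much more information, which is recovered by minimizing the truncated functional over the class.

The results have several limits. The stagnation (14) appears at $N\approx\lambda^{-2}$, but our diverging example needs $N$ exponentially large in $1/\lambda$. Corollary 3 uses the class as prior knowledge, and we have not bounded the cost of its minimization. Finally, condition (3) excludes the low-temperature Sherrington–Kirkpatrick models studied numerically in [1].

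## Appendix A: Feynman rules from the Wetterich equation

We use the standard effective-action form of Laplace's method [13]. Let $\mathcal A$ be smooth and uniformly strictly concave on $\mathbb R^N$. Then $\varepsilon\ln[(2\pi\varepsilon)^{-N/2}\int e^{\mathcal A/\varepsilon}]$ has an asymptotic series as $\varepsilon\downarrow0$, locally uniform and termwise differentiable in smooth parameters. This series is the formal stationary value of
$$
\mathcal A-\frac\varepsilon2\ln\det(-\nabla^2\mathcal A)+\sum_{k\ge2}\varepsilon^k\mathcal A_k .
$$
Here $\mathcal A_k$ is the sum over the graphs in (5), with the same symmetry factors, the derivatives of $\mathcal A$ at the vertices, and $(-\nabla^2\mathcal A)^{-1}$ on the edges.

Temporarily allow a nonzero diagonal and take $0\prec J\prec I$. For $0\le w\le1$, define
$$
W_\varepsilon(h;w)=\varepsilon\ln\mathbb E\exp\Big(\varepsilon^{-1}\sum_iw_i\psi(h_i+\xi_i)\Big),\qquad\xi\sim\mathcal N(0,\varepsilon J).
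$$
Apply the result to $\mathcal A(\phi)=\sum_iw_i\psi(\phi_i)-\frac12(\phi-h)\cdot J^{-1}(\phi-h)$. It gives
$$
W_\varepsilon=\Psi_\varepsilon-\tfrac12\nabla\Psi_\varepsilon\cdot J\nabla\Psi_\varepsilon+O(\varepsilon^{K+1})\quad\text{at}\quad\phi=h+J\nabla\Psi_\varepsilon(\phi;w).\tag{A1}
$$

Set $w=1$ and replace $J$ by $\beta J$. The heat equation for $e^{W_\varepsilon/\varepsilon}$ reads
$$
\partial_\beta W_\varepsilon=\tfrac12\nabla W_\varepsilon\cdot J\nabla W_\varepsilon+\tfrac\varepsilon2\mathrm{Tr}\,J\nabla^2W_\varepsilon ,
$$
with $W_\varepsilon=\sum_i\psi(h_i)$ at $\beta=0$. The Legendre transform of $W_\varepsilon$ therefore satisfies (1), which determines its coefficients recursively. The Legendre transform of (A1) is (6).

The coefficients on both sides of (6) are analytic on the convex set of symmetric matrices $J\prec L^{-1}$. They agree on an open subset, hence on the whole set, including its zero-diagonal matrices.

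## Appendix B: Bounds on the diagrams

**Vertices.** For real $\phi_i$ and $|z|\le1$, we have $|\psi''(\phi_i+z)|\le CL_i$. Cauchy's estimate gives $|\psi^{(d)}(\phi_i+z)|\le C^dd!\,L_i$ for $d\ge2$ and $|z|\le1/2$.

**Propagator.** Write $J=P-Q$ with $P$ as in (3). Then $Q\succeq0$ and $Q_{ii}=P_{ii}\le\lambda$. Put
$$
B=I+Q^{1/2}LQ^{1/2},\qquad U=\begin{pmatrix}P^{1/2}\\B^{-1/2}Q^{1/2}\end{pmatrix},\qquad\Sigma=\begin{pmatrix}I&0\\0&-B\end{pmatrix}.
$$
Then $J=U^T\Sigma U$. The columns of $U$ satisfy $\|u_i\|^2\le2\lambda$, and $\|UL^{1/2}\|^2\le2$.

The symmetric matrix $\Sigma^{-1}-ULU^T$ has diagonal blocks $I-P^{1/2}LP^{1/2}\succeq\kappa I$ and $-I$. After multiplication by $\mathrm{diag}(I,-I)$, its symmetric part is at least $\kappa I$. Its inverse therefore has norm at most $1/\kappa$.

On the domain of Lemma 5, $|\Lambda_i-L_i|\le C\rho L_i$ for $i<N$, and $|\Lambda_N-L_N|\le C$. Thus $\|U(\Lambda-L)U^T\|\le C(\rho+\lambda)\le\kappa/2$ for small $\rho$ and $\lambda_0$. It follows that $I-J\Lambda$ is invertible there, and
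$$
\Delta=U^TTU,\qquad T=(\Sigma^{-1}-U\Lambda U^T)^{-1},\qquad\|T\|\le2/\kappa .\tag{B1}
$$

**A single graph.** Let $H$ be connected and bridgeless, with $k$ loops, $E$ edges and two marked vertices $s,t$, possibly equal. If $|\tau_v(i)|\le L_i$ for all $v$ and $i$, we claim that
$$
\Big|\sum_{(i_v)}a_{i_s}b_{i_t}\prod_v\tau_v(i_v)\prod_{uv}\Delta_{i_ui_v}\Big|\le(2\lambda)^k(4/\kappa)^E\|a\|_L\|b\|_L .\tag{B2}
$$
To prove this, we write the summand for $\tau_v(i)=L_i$ as a product
$$
M_V\Pi_{i_{v_V}}M_{V-1}\cdots M_1\Pi_{i_{v_1}}M_0 .
$$
The linear maps $M_j$ are independent of the labels, and $\Pi_i=e_ie_i^T\otimes I$ acts on $\mathbb C^N$ tensored with an auxiliary space. Multiplying by $\prod_v\tau_v(i_v)/L_{i_v}$ and summing replaces each projector by a contraction. It is therefore enough to bound $\prod_j\|M_j\|$.

Start with a simple path from $s$ to $t$, which is a single vertex if $s=t$. Use $L^{1/2}a$ and $(L^{1/2}b)^T$ at its ends. Each edge contributes $L^{1/2}\Delta L^{1/2}$, of norm at most $4/\kappa$.

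The graph $H$ is obtained from this path by adding $k$ ears. An ear is a path whose endpoints are old, possibly equal, and whose edges and inner vertices are new. Indeed, any unused edge touching the current subgraph lies on a cycle, which we follow until it first returns to the subgraph.

To add an ear with $r$ inner vertices, modify the product as follows.

1. Just after the projector of the earlier endpoint, insert $e_i\otimes x\mapsto e_i\otimes x\otimes u_i$. This map has norm at most $\sqrt{2\lambda}$.
2. On the new tensor factor apply $T$. Then apply $TUL^{1/2}\Pi_{i_v}L^{1/2}U^T$ for each inner vertex $v$ in turn.
3. Carry that factor unchanged until just after the projector of the later endpoint. There, insert $e_i\otimes x\otimes y\mapsto(u_i^Ty)\,e_i\otimes x$, also of norm at most $\sqrt{2\lambda}$. If the endpoints coincide, insert this map immediately after step 2.

This supplies exactly the factors of the ear. It multiplies the bound on the product of norms by at most $2\lambda(4/\kappa)^{r+1}$, which proves (B2).

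**Summing the graphs.** A graph in (5) has $V\le2k-2$ and $E=V+k-1\le3k-3$. Counting degree sequences and pairings of half-edges gives, at fixed $V$,
$$
\sum_H\frac{\prod_vd_v!}{|\mathrm{Aut}\,H|}\le\frac{4^E(2E-1)!!}{V!}\le8^E\frac{E!}{V!}\le(Ck)^k .
$$
Taking $a=b=(1,\dots,1)$ in (B2) now bounds $\Gamma_k$ for $k\ge2$.

A derivative in $\phi_i$ or $w$ either marks an existing vertex or inserts a marked vertex of degree two in an edge, since $\partial\Delta=\Delta(\partial\Lambda)\Delta$. Both operations preserve the loop number and the absence of bridges. Two derivatives produce at most $Ck^2$ terms per graph, with vertex factors still bounded by $C^{d_v}d_v!\,L_i$. This also covers the derivatives of $\Gamma_1$, because $\partial\Gamma_1=\frac12\mathrm{Tr}\,\Delta\,\partial\Lambda$.

Eq. (B2) then gives the two bounds on second derivatives, with $b=e_N$ for the derivative in $w$. Taking $s=t$ and $a=b=e_i$ gives the bounds on first derivatives.

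Finally, at real $\phi$ and $w=1$,
$$
\Gamma_1=\tfrac12\int_0^1\mathrm{Tr}\big[L(I-\beta JL)^{-1}J\big]d\beta .
$$
The factorization (B1), with $\beta L$ in place of $L$, bounds this by $CN\lambda$. The bounds on first derivatives extend the estimate to the whole domain. This proves Lemma 5. ∎

## Appendix C: Removal of one spin

We build a bounded holomorphic function of $\varepsilon$ whose value at $\varepsilon=1$ measures the error in Lemma 6. We then show that it is flat to order $K$ at the origin. To do so, we give the last spin the weight $w=\varepsilon$ and hold $\phi$ fixed, letting the fields depend on $\varepsilon$.

**Setup.** Let $\phi$ be the real solution associated with $h$ in Section II C, and let $|\varepsilon|\le2$. Write $\Psi^c=\Psi_\varepsilon(\cdot\,;0)$. Then
$$
\Psi_\varepsilon(\phi;\varepsilon)=\Psi^c(\phi)+\varepsilon\big[\psi(\phi_N)+\Xi\big],\qquad\Xi=\int_0^1\partial_w\Theta_\varepsilon(\phi;t\varepsilon)\,dt .
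$$
For $s=\pm1$, define
$$
g=\nabla\Psi^c(\phi),\quad v=e_N\tanh\phi_N+\nabla\Xi,\quad r_s=se_N-v,\quad h(\varepsilon)=\phi-J(g+\varepsilon v).
$$
Thus $h(1)=h$, and $\phi$ solves the equation in (A1) with fields $h(\varepsilon)$ and weight $\varepsilon$.

We use the norm $\|a\|^2=|a_N|^2+\sum_{i<N}L_i|a_i|^2$ and its dual $\|\cdot\|_*$. Lemma 5 gives $|\Xi|\le2\theta$ and $\|r_s\|_*\le3$. Let $L^c$ be $L$ with its last entry set to zero, and let $\Delta^c=(I-JL^c)^{-1}J$. By (B1),
$$
\|\Delta^cx\|\le C\|x\|_*,\qquad\|\Delta^cx\|_\infty\le C\sqrt\lambda\,\|x\|_* .
$$

**The system without the last spin.** Define $\eta(\zeta)=\int_0^1\nabla^2\Psi^c(\phi+t\varepsilon\zeta)\,\zeta\,dt$, so that $\nabla\Psi^c(\phi+\varepsilon\zeta)=g+\varepsilon\eta(\zeta)$. The derivative of $\eta(\zeta)-L^c\zeta$ has norm at most $2\theta+C\|\zeta\|_\infty$ from $\|\cdot\|$ to $\|\cdot\|_*$. Hence the map
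$$
x\longmapsto r_s+\eta(\Delta^cx)-L^c\Delta^cx
$$
has Lipschitz constant at most $C(\theta+\sqrt\lambda)\le1/4$ on the ball $\|x\|_*\le4$, and it preserves that ball. Its fixed point $x_s$ is holomorphic in $\varepsilon$ and real for real $\varepsilon$.

Set $\zeta_s=\Delta^cx_s$ and $\eta_s=\eta(\zeta_s)$. Then
$$
\zeta_s=J(r_s+\eta_s),\qquad\|\zeta_s\|+\|\eta_s\|_*\le C .\tag{C1}
$$
The identity in (C1) says that $\phi+\varepsilon\zeta_s$ solves the equation in (A1) with fields $h(\varepsilon)+s\varepsilon Je_N$ and weight zero.

**Boundedness.** The truncated stationary values for the full and reduced systems are
$$
V=\Psi_\varepsilon(\phi;\varepsilon)-\tfrac12(g+\varepsilon v)\cdot J(g+\varepsilon v),
$$
$$
V_s=\Psi^c(\phi+\varepsilon\zeta_s)-\tfrac12(g+\varepsilon\eta_s)\cdot J(g+\varepsilon\eta_s).
$$
Define
$$
F(\varepsilon)=\sum_{s=\pm1}e^{\mathcal E_s},\qquad\mathcal E_s=sh_N(\varepsilon)+\tfrac\varepsilon2J_{NN}+\frac{V_s-V}\varepsilon .
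$$
We keep $J_{NN}$, although it is zero, for use in the next step.

Taylor's formula gives $\Psi^c(\phi+\varepsilon\zeta_s)=\Psi^c(\phi)+\varepsilon g\cdot\zeta_s+\varepsilon^2q_s$, where
$$
q_s=\int_0^1(1-t)\,\zeta_s\cdot\nabla^2\Psi^c(\phi+t\varepsilon\zeta_s)\,\zeta_s\,dt,\qquad|q_s|\le C .
$$
Substitute this into $\mathcal E_s$. By (C1), the terms containing $g$ cancel. The remaining terms containing $J$ add up to $\frac\varepsilon2(r_s\cdot Jr_s-\eta_s\cdot J\eta_s)=\frac\varepsilon2(r_s-\eta_s)\cdot\zeta_s$. Thus
$$
\mathcal E_s=s\phi_N-\psi(\phi_N)-\Xi+\varepsilon\big[q_s+\tfrac12(r_s-\eta_s)\cdot\zeta_s\big].\tag{C2}
$$
The possibly large matrix $J$ no longer appears explicitly. Since $s\phi_N\le\psi(\phi_N)$, the function $F$ is holomorphic and bounded by $C$ for $|\varepsilon|<2$.

**Flatness.** Fix $\phi$ and $K$. Solving the fixed-point equation order by order and using (C2) shows that each Taylor coefficient of $F$ is a rational function of the symmetric matrix $J$. Its denominator is a power of $\det(I-JL^c)$.

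For $0\prec J\prec I$, expand $2\cosh(h_N+\xi_N)$ as a sum of two exponentials and shift the Gaussian variable. This gives the exact identity
$$
e^{W_\varepsilon(h;\varepsilon)/\varepsilon}=\sum_{s=\pm1}e^{sh_N+\varepsilon J_{NN}/2}\,e^{W_\varepsilon(h+s\varepsilon Je_N;0)/\varepsilon}.
$$
Apply it at $h(\varepsilon)$ and use (A1), which is locally uniform in the fields and the weight. We obtain $F=1+O(\varepsilon^K)$ for these matrices. The first $K$ Taylor coefficients of $F-1$ therefore vanish on an open set of symmetric matrices. Being rational, they vanish identically, and in particular for $J\in\mathcal K_\lambda$.

The Schwarz lemma now gives $|F(1)-1|\le C2^{-K}$, which is at most $1/2$ for small $\lambda_0$.

At weight zero, the determinant and the diagrams are exactly those of the first $N-1$ spins. By uniqueness of the real stationary points, at $\varepsilon=1$ we therefore have $V=\widetilde W_N(h)$ and $V_s=\widetilde W_{N-1}((h_i+sJ_{iN})_{i<N})$. Taking the logarithm of $F(1)$ proves Lemma 6. ∎
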